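\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Invisible boundary controls for the Kawahara equation]{Invisible boundary controls and the sharp uniqueness exponent for the Kawahara equation with an overdetermination condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Kawahara equation on a bounded interval, where the boundary value $u_{xx}(t,L)=h(t)$ must be chosen so that the output $\int_0^Lu\,\omega\,dx$ is a given function of time. For admissible weights $\omega$ and small data or small time, Capistrano-Filho and de Sousa found a unique control $h\in L^p(0,T)$ when $p\ge2$. We determine how far $p$ can be lowered when $u$ is a square integrable weak solution. Existence for small data or time, and uniqueness for all data, hold down to $p=6/5$, endpoint included. For every $p<6/5$ and every admissible weight, uniqueness fails. In particular, zero data admit a nonzero control with zero output, whose singular part is $(t-t_0)^{-5/6}$ times a polynomial in $\log(t-t_0)$. It follows that even smooth controls do not depend continuously on the output in $W^{1,p}$ when $p<6/5$.
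\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the problem}
The Kawahara equation \cite{Ka} is a fifth order model for long dispersive waves. We consider it in $Q_T=(0,T)\times(0,L)$:
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_t+u_x+u_{xxx}-u_{xxxxx}+uu_x=f&\text{in }Q_T,\\
u(t,0)=h_1(t),\quad u(t,L)=h_2(t),\quad u_x(t,0)=h_3(t)&\text{in }(0,T),\\
u_x(t,L)=h_4(t),\quad u_{xx}(t,L)=h(t)&\text{in }(0,T),\\
u(0,x)=u_0(x)&\text{in }(0,L).
\end{array}\right.
\end{equation}
The control $h$ is unknown. It has to be found from the \emph{integral overdetermination condition}
\begin{equation}\label{IO}
\int_0^Lu(t,x)\omega(x)\,dx=\varphi(t),\qquad t\in(0,T),
\end{equation}
where the weight $\omega$ and the output $\varphi$ are given.

Capistrano-Filho and de Sousa \cite[Theorem 1.1]{CS} showed that, for $2\le p\le\infty$ and small data or small time, an output in $W^{1,p}(0,T)$ determines a unique $h\in L^p(0,T)$. For internal controls they reach every $p\ge1$. The restriction in the boundary case comes from the energy estimate, which requires $h\in L^2$. This leads to the following question.

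\medskip
\noindent\textbf{Problem $\mathcal C$:} For which $p<2$ does an output in $W^{1,p}(0,T)$ still determine one and only one boundary control in $L^p(0,T)$?
\medskip

We show that the answer is $p\ge6/5$. Below this exponent there are \emph{invisible controls}: they set the system in motion from rest while the output stays identically zero.

\subsection{Bibliographical comments}

\subsubsection{Well-posedness results}
Zhao and Zhang \cite{ZZ} solved \eqref{sys} for given $h\in L^2(0,T)$ and $u_0\in L^2(0,L)$. Like earlier work of Bona, Sun and Zhang \cite{BSZ} on the KdV equation, our linear analysis uses the Laplace transform and the characteristic roots.

\subsubsection{Overdetermination results}
Conditions such as \eqref{IO} are classical in inverse problems \cite{POV}. Faminskii \cite{Fa19} treated them for the KdV equation, and \cite{CS} for the Kawahara equation. Later papers cover unbounded domains \cite{CSG}, more general nonlinearities and odd orders \cite{Ma,Fa23}, systems \cite{BF24}, and solutions that are regular in time \cite{BF25}. To our knowledge, unknown boundary data have always been sought in $L^2(0,T)$ or in a smaller space, and no example of non-uniqueness was known for Problem $\mathcal C$.

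\subsubsection{Non-uniqueness results}
Haraux and Weissler \cite{HW} found a nonzero self-similar solution of a semilinear heat equation with zero initial datum. Closer in spirit is the work of Cheskidov, Dai and Palasek \cite{CDP} on the Navier--Stokes equations, where a second solution branches off a classical one through a cascade that starts at infinite frequency. Our example is also such a cascade, with a different cause. Here the direct problem has at most one solution, and the cascade runs through the overdetermination condition.

\subsection{Notations and main results}
\begin{itemize}
\item[i.] We write $\|\cdot\|$ for the norm of $L^2(0,L)$ and set
\[
Y^q_T=L^q(0,T;L^2(0,L)),\qquad X(Q_T)=C([0,T];L^2(0,L))\cap L^2(0,T;H^2(0,L)).
\]
The index $T$ is dropped when the interval is clear.
\item[ii.] Let $\mathcal J=\{\eta\in H^5(0,L)\cap H^2_0(0,L):\eta''(0)=0\}$. A real weight $\omega$ is \emph{admissible} if $\omega\in\mathcal J$ and $\omega''(L)\ne0$. This is the hypothesis of \cite{CS}.
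\item[iii.] Let $\widetilde h=(h_1,h_2,h_3,h_4)$ and $\mathcal H=H^{2/5}(0,T)^2\times H^{1/5}(0,T)^2$. For $1\le p\le2$, the data are \emph{of class $p$} if
\[
u_0\in L^2(0,L),\quad \widetilde h\in\mathcal H,\quad f\in Y^p_T,\quad \varphi\in W^{1,p}(0,T),\quad \varphi(0)=\int_0^Lu_0\omega\,dx.
\]
Their size is $c_0=\|u_0\|+\|\widetilde h\|_{\mathcal H}+\|f\|_{Y^p}+\|\varphi'\|_{L^p}$.
\item[iv.] Given $h\in L^1(0,T)$, a function $u\in L^2(Q_T)$ is a \emph{weak solution} of \eqref{sys} if
\begin{multline}\label{weak}
\iint_{Q_T}\Big[u(\phi_t+\phi_x+\phi_{xxx}-\phi_{xxxxx})+\tfrac12u^2\phi_x+f\phi\Big]dx\,dt+\int_0^Lu_0\,\phi(0,x)\,dx\\
+\int_0^T\big[h(t)\phi_{xx}(t,L)+b(t,\phi(t))\big]dt=0
\end{multline}
for all $\phi\in C^1([0,T];L^2(0,L))\cap C([0,T];\mathcal J)$ with $\phi(T)=0$. Here
\[
b(t,\eta)=h_3(t)\eta'''(0)-h_4(t)\eta'''(L)-h_1(t)\eta''''(0)+h_2(t)\big(\eta''''(L)-\eta''(L)\big).
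\]
If in addition \eqref{IO} holds almost everywhere, we say that $(h,u)$ \emph{solves the control problem}.
\end{itemize}

The first result extends the theorem of \cite{CS} down to $p=6/5$.

\begin{theorem}\label{T1}
Let $\omega$ be admissible, $T>0$ and $6/5\le p\le2$, and let the data be of class $p$.
\begin{itemize}
\item[1.] For some $T_0\in(0,T]$ the control problem has a solution on $(0,T_0)$ with $h\in L^p(0,T_0)$ and $u\in Y^{2p}_{T_0}$. If $p>6/5$, then $T_0$ can be chosen to depend only on $c_0,p,T,L,\omega$.
\item[2.] There are $\gamma,C>0$, depending only on $p,T,L,\omega$, such that for $c_0\le\gamma$ one can take $T_0=T$, and then $\|h\|_{L^p(0,T)}\le Cc_0$.
\item[3.] Whatever the size of the data, the control problem has at most one solution with $h\in L^{6/5}(0,T)$.
\end{itemize}
\end{theorem}

The main result shows that $6/5$ cannot be lowered for any admissible weight.

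\begin{theorem}\label{T2}
Let $\omega$ be admissible. There is a nonzero real polynomial $P$, depending only on $\omega$ and $L$, such that
\[
h_*(t)=t^{-5/6}P\big(\log(1/t)\big)\quad(t>0),\qquad h_*(t)=0\quad(t\le0)
\]
has the following property. Let the data be of class $2$, and let $(\bar h,\bar u)$ solve the control problem on $(0,T)$ with $\bar h\in L^2(0,T)$. Then there is $\varepsilon>0$ such that, for every $t_0\in[0,T)$, the same control problem has a solution $(h,u)$ on $(0,T_1)$, $T_1=\min\{T,t_0+\varepsilon\}$, with these properties.
\begin{itemize}
\item[1.] $(h,u)=(\bar h,\bar u)$ on $(0,t_0)$, and $h=\bar h+h_*(\cdot-t_0)+g$ with $g\in L^{5/4}(0,T_1)$.
\item[2.] For every $t_1\in(t_0,T_1)$, we have $h\in L^2(t_1,T_1)$ and $u\in X((t_1,T_1)\times(0,L))$.
\end{itemize}
In particular, the times $t_0\ge T-\varepsilon$ give a continuum of distinct controls on the whole of $(0,T)$. They belong to $L^p(0,T)$ for every $p<6/5$, and converge to $\bar h$ in these spaces as $t_0\to T$.
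\end{theorem}

The degree of $P$ is the order of vanishing at $z=5/6$ of
\[
\mathcal M(z)=\int_0^L\omega(x)(L-x)^{z-2}\,dx .
\]
If $\mathcal M(5/6)\ne0$, for instance if $\omega$ does not change sign, then
\begin{equation}\label{explicit}
h_*(t)=\frac{48\pi\,\omega''(L)}{5^{1/6}\,\Gamma(1/6)^2\,\mathcal M(5/6)}\;t^{-5/6},\qquad t>0 .
\end{equation}

Zero data and $(\bar h,\bar u)=(0,0)$ give the invisible controls. They have a consequence for the finite energy solutions considered in \cite{CS}.

\begin{corollary}\label{C}
Let $\omega$ be admissible, $T>0$, and $u_0=0$, $f=0$, $\widetilde h=0$. There are controls $h_n\in C_0^\infty(0,T)$, with solutions $u_n\in X(Q_T)$ of \eqref{sys} and outputs $\varphi_n=\int_0^Lu_n\omega\,dx$, such that
\[
\varphi_n\to0\ \text{ in }W^{1,p}(0,T)\text{ for every }p\in[1,6/5),\qquad \inf_n\|h_n\|_{L^1(0,T)}>0 .
\]
\end{corollary}

\subsection{Heuristic of the article and further comments}

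\subsubsection{Heuristic of the article}
Differentiating \eqref{IO} turns it into a feedback law. For zero data, its leading part is
\[
h(t)\approx-\frac1{2\omega''(L)}\int_0^Lu^2\omega'\,dx .
\]
The part of $h$ with time frequency $\tau$ emits a wave of speed $5\tau^{4/5}$, which is absorbed at $x=0$. After a burst at $t=0$, the waves still in the interval at time $t$ therefore have frequencies $\tau\lesssim t^{-5/4}$. A control $t^{-a}$ puts energy of order $\tau^{2a-1}$ into the frequencies below $\tau$, so $\|u(t)\|^2$ is of order $t^{-\frac54(2a-1)}$. The feedback reproduces the control when $a=\frac54(2a-1)$, that is, when $a=5/6$. Frequency $\tau$ thus feeds frequency $\tau^{4/5}$, in a cascade that comes down from infinity.

The coefficient in this balance is a multiple of $\mathcal M(5/6)$, which may vanish. We handle all weights by inserting a polynomial in $\log t$. Its coefficients satisfy a triangular system that turns out to be always solvable.

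\subsubsection{Further comments}
\begin{itemize}
\item The non-uniqueness is not caused by the notion of weak solution. Each $h\in L^1(0,T)$ has at most one weak solution (Lemma \ref{direct}).
\item The phenomenon is nonlinear. Without the term $uu_x$, the control is unique in $L^1(0,T)$ (Section \ref{linres}).
\item When $\mathcal M(5/6)\neq0$, the singular controls lie in weak $L^{6/5}$. For such weights, Theorem \ref{T1}(3) does not extend even to that space.
\item Below $6/5$ we prove the failure of uniqueness and of stability. We do not decide whether existence also fails, and we follow the singular solution only up to time $T_1$.
\end{itemize}

\subsection{Outline of the work}
Section \ref{S2} treats the direct problem with rough boundary data, and Section \ref{S3} reformulates the control problem. Theorem \ref{T1} is proved in Section \ref{S4}. Theorem \ref{T2} and Corollary \ref{C} are proved in Section \ref{S5}.

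\section{The Kawahara equation with rough boundary data}\label{S2}

\subsection{The resolvent}
Let $Av=-v'-v'''+v^{(5)}$ on $\{v\in H^5\cap H^2_0(0,L):v''(L)=0\}$. Its adjoint is $A^*\eta=\eta'+\eta'''-\eta^{(5)}$ on $\mathcal J$. Both operators are dissipative, so they generate contraction semigroups on $L^2(0,L)$. The reflection $x\mapsto L-x$ exchanges them.

For $\Re\lambda>0$, let $k_\lambda$ be the solution of
\[
\lambda k+k'+k'''-k^{(5)}=0,\qquad k(0)=k'(0)=k(L)=k'(L)=0,\quad k''(L)=1 .
\]

\begin{lemma}\label{res}
There are $\beta\ge1$, $C>0$ and $c_*\in\mathbb C$ with $|c_*|^2=1/5$ such that, for $\lambda=\beta+i\tau$, $\tau\in\mathbb R$, and $G\in L^2(0,L)$,
\begin{gather}
\|\partial_x^n(\lambda-A)^{-1}G\|_{L^\infty}\le C|\lambda|^{(n-4)/5}\|G\|_{L^1},\qquad 0\le n\le3,\label{r1}\\
\|k_\lambda\|\le C|\lambda|^{-2/5},\label{r2}\\
\big\|k_\lambda-c_*\tau^{-2/5}e^{-i\tau^{1/5}(L-x)}\big\|\le C\tau^{-1/2}\qquad\text{if }\tau\ge1.\label{r3}
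\end{gather}
Estimate \eqref{r1} also holds for $A^*$.
\end{lemma}

\begin{proof}
Let $\mu=\lambda^{1/5}$ with $|\arg\mu|<\pi/10$. Put $\zeta=e^{2\pi i/5}$ and $r_j=\zeta^j\mu$ for $|j|\le2$. Then $\Re r_j>0$ for $|j|\le1$, and $\Re r_{\pm2}\le-c|\mu|$. The solutions of $\lambda v=v^{(5)}$ are
\begin{equation}\label{hom}
v=\sum_{|j|\le1}d_je^{r_j(x-L)}+\sum_{|j|=2}d_je^{r_jx},
\end{equation}
and all five exponentials are bounded by $1$ on $[0,L]$. The map that sends $(d_j)$ to the five numbers $\mu^{-n}v^{(n)}(L)$, $n=0,1,2$, and $\mu^{-n}v^{(n)}(0)$, $n=0,1$, has the matrix
\begin{equation}\label{mat}
\begin{pmatrix}V_3&O(e^{-c|\mu|})\\O(1)&V_2\end{pmatrix}.
\end{equation}
Here $V_3$ and $V_2$ are the Vandermonde matrices of $(\zeta^{-1},1,\zeta)$ and $(\zeta^{-2},\zeta^2)$. For large $\beta$ the inverse of \eqref{mat} is bounded uniformly in $\tau$.

A particular solution of $\lambda v-v^{(5)}=G$ is
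\[
\sum_{|j|\le1}\frac1{5r_j^4}\int_x^Le^{r_j(x-s)}G(s)\,ds-\sum_{|j|=2}\frac1{5r_j^4}\int_0^xe^{r_j(x-s)}G(s)\,ds .
\]
For $n\le4$, its $n$-th derivative is obtained by inserting the factors $r_j^n$, so it is $O(|\mu|^{n-4}\|G\|_{L^1})$. Correcting the boundary values by \eqref{hom} proves \eqref{r1} with $\partial_x^5$ in place of $A$, under the same boundary conditions.

Now $v=(\lambda-A)^{-1}G$ solves $\lambda v-v^{(5)}=G-v'-v'''$. Hence
\[
\|v'\|_{L^\infty}+\|v'''\|_{L^\infty}\le C|\mu|^{-1}\big(\|G\|_{L^1}+\|v'\|_{L^\infty}+\|v'''\|_{L^\infty}\big).
\]
For large $\beta$ the last two terms are absorbed, and \eqref{r1} follows. Reflection gives the estimate for $A^*$.

Let $\tilde k$ be the function \eqref{hom} with the boundary values of $k_\lambda$. By \eqref{mat}, all $d_j$ are $O(|\mu|^{-2})$, and
\[
d_1=\frac{\mu^{-2}}{(\zeta-1)(\zeta-\zeta^{-1})}+O(e^{-c|\mu|}),\qquad |(\zeta-1)(\zeta-\zeta^{-1})|=4\sin\tfrac\pi5\sin\tfrac{2\pi}5=\sqrt5 .
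\]
By \eqref{r1}, $k_\lambda-\tilde k=-(\lambda-A)^{-1}(\tilde k'+\tilde k''')=O(|\mu|^{-3})$ uniformly in $x$. This proves \eqref{r2}.

If $\tau\ge1$, then $|\Re r_j|\ge c|\mu|$ for $j\ne1$, so these four terms of $\tilde k$ have $L^2$ norm $O(|\mu|^{-5/2})$. Finally, $\mu=e^{i\pi/10}\tau^{1/5}(1+O(1/\tau))$ and $r_1=i\tau^{1/5}+O(\tau^{-4/5})$. This gives \eqref{r3}.
\end{proof}

\subsection{Linear case}
Consider
\begin{equation}\label{lin}
v_t+v_x+v_{xxx}-v_{xxxxx}=-\tfrac12F_x,\qquad v_{xx}(t,L)=h(t),
\end{equation}
with all other data equal to zero. Weak solutions are defined by \eqref{weak}, with $F$ in place of $u^2$.

There is at most one weak solution in $L^2(Q_T)$. Indeed, for $G\in C_0^\infty(Q_T)$, the function $\phi(t)=-\int_t^Te^{(s-t)A^*}G(s)\,ds$ is a test function with $\phi_t+A^*\phi=G$. We write the solution as $v=Kh+DF$.

\begin{lemma}\label{linest}
The following operators are well defined and bounded:
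\begin{align}
K&:L^2(0,T)\to X(Q_T),\qquad D:L^2(0,T;L^1(0,L))\to X(Q_T),\label{e0}\\
K&:L^p(0,T)\to Y^q_T,\qquad \tfrac{10}9\le p\le2,\quad \tfrac1q=\tfrac54\big(\tfrac1p-\tfrac12\big),\label{eK}\\
D&:L^1(Q_T)\to Y^q_T,\qquad 2\le q<\tfrac52,\label{eD1}\\
D&:L^p(0,T;L^1(0,L))\to Y^q_T,\qquad 1\le p\le2,\quad\tfrac1q=\tfrac1p-\tfrac12.\label{eD2}
\end{align}
They are causal and commute with forward time translations. Their norms stay bounded when $T$ decreases.
\end{lemma}

\begin{proof}
First let $h$ and $F$ be smooth and compactly supported in $(0,\infty)$ and $(0,\infty)\times(0,L)$. Subtracting $h(t)$ times a suitable polynomial in $x$, we obtain from the semigroup a classical solution that is bounded in $H^5(0,L)$. Multiplying \eqref{lin} by $2\rho v$, with $\rho=1+x$, gives
\[
\frac d{dt}\int_0^L\rho v^2dx+5\|v_{xx}\|^2+3\|v_x\|^2+v_{xx}(t,0)^2=(1+L)h^2+\|v\|^2+\int_0^LF(\rho v)_x\,dx .
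\]
Since $\|(\rho v)_x\|_{L^\infty}\le C\|v_{xx}\|$, Gronwall's lemma yields the bounds \eqref{e0}.

Taking Laplace transforms in time, we find for $\lambda=\beta+i\tau$ that
\begin{equation}\label{lap}
\widehat{Kh}(\lambda)=\hat h(\lambda)k_\lambda,\qquad \widehat{DF}(\lambda)=-\tfrac12(\lambda-A)^{-1}\partial_x\hat F(\lambda).
\end{equation}
Plancherel's theorem, \eqref{r2} and the embedding $L^{10/9}(\mathbb R)\subset H^{-2/5}(\mathbb R)$ give
\begin{equation}\label{half}
\|e^{-\beta t}Kh\|_{L^2(0,\infty;L^2)}\le C\|e^{-\beta t}h\|_{L^{10/9}(0,\infty)} .
\end{equation}
This is \eqref{eK} for $p=10/9$. Interpolation with \eqref{e0} gives the other cases.

By duality, \eqref{r1} for $A^*$ with $n=1$ implies
\[
\|\widehat{DF}(\lambda)\|\le C|\lambda|^{-3/5}\|\hat F(\lambda)\|_{L^1(0,L)}\le C|\lambda|^{-3/5}\|F\|_{L^1_{t,x}} .
\]
The function $\tau\mapsto|\lambda|^{-3/5}$ lies in $L^{q'}$ when $q<5/2$. So \eqref{eD1} follows from the Hausdorff--Young inequality for functions with values in a Hilbert space. Interpolating its case $q=2$ with \eqref{e0}, by the Riesz--Thorin theorem for mixed norms \cite{BP}, gives \eqref{eD2}.

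The operators extend by density, and the weak formulation passes to the limit. The last assertions follow from uniqueness and from extension of the data by zero.
\end{proof}

\subsection{Nonlinear case}
We use the following result of Zhao and Zhang \cite[Lemma 3.1]{ZZ}; see also \cite[Lemma 2.3]{CS}. For $u_0\in L^2(0,L)$, $\widetilde h\in\mathcal H$ and $f\in Y^1_T$, problem \eqref{sys} with $h=0$ and without the term $uu_x$ has a solution $U\in X(Q_T)$, and
\[
\|U\|_{X(Q_T)}\le C\big(\|u_0\|+\|\widetilde h\|_{\mathcal H}+\|f\|_{Y^1}\big).
\]
It is a limit of regular solutions, hence a weak solution. Consequently, for $h\in L^{10/9}(0,T)$, a function $u\in L^2(Q_T)$ is a weak solution of \eqref{sys} if and only if
\begin{equation}\label{mild}
u=U+Kh+D(u^2).
\end{equation}

\begin{lemma}\label{direct}
Let $u_0\in L^2(0,L)$, $\widetilde h\in\mathcal H$, $f\in Y^1_T$ and $h\in L^1(0,T)$. Then \eqref{sys} has at most one weak solution $u$. If $h\in L^{6/5}$, then $u\in Y^{12/5}$. If $h\in L^2$, then $u\in X(Q_T)$.
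\end{lemma}

\begin{proof}
The difference $w$ of two solutions satisfies $w=D((u_1+u_2)w)$. Let $t_1$ be the largest time such that $w=0$ on $(0,t_1)$, and suppose that $t_1<T$. By \eqref{eD1}, the following holds with $q=2$:
\begin{equation}\label{uniq}
\|w\|_{Y^q_{t_1+\delta}}\le C\|u_1+u_2\|_{L^q(t_1,t_1+\delta;L^2)}\|w\|_{Y^q_{t_1+\delta}} .
\end{equation}
For small $\delta>0$ this forces $w=0$ on $(0,t_1+\delta)$, a contradiction.

If $h\in L^{6/5}$, then all three terms on the right of \eqref{mild} lie in $Y^{12/5}$, by \eqref{eK} and \eqref{eD1}. If $h\in L^2$, then $U+Kh\in X(Q_T)$. Applying \eqref{eD2} twice improves $u\in Y^{12/5}$ to $u\in Y^3$ and then to $u\in Y^6$. Hence $u^2\in L^2(0,T;L^1)$, and \eqref{e0} gives $u\in X(Q_T)$.
\end{proof}

\section{Auxiliary results}\label{S3}

As in \cite{Fa19,CS}, we differentiate the overdetermination condition. Define
\begin{gather*}
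\psi=\frac1{\omega''(L)}\Big(\varphi'-b(\cdot,\omega)-\int_0^Lf\omega\,dx\Big),\\
\ell(u)=-\frac1{\omega''(L)}\int_0^Lu\,A^*\omega\,dx,\qquad N(u,v)=-\frac1{2\omega''(L)}\int_0^Luv\,\omega'\,dx .
\end{gather*}
For data of class $p$ we have $\|\psi\|_{L^p}\le Cc_0$. At almost every time,
\begin{equation}\label{lN}
|\ell(u)|\le C\|u\|,\qquad |N(u,v)|\le C\|u\|\,\|v\| .
\end{equation}

\begin{lemma}\label{feedback}
Let the data be of class $1$. A weak solution $u$ of \eqref{sys} satisfies \eqref{IO} if and only if
\begin{equation}\label{fb}
h=\psi+\ell(u)+N(u,u).
\end{equation}
\end{lemma}

\begin{proof}
Take $\phi=\chi(t)\omega(x)$ in \eqref{weak}. This shows that $\int_0^Lu\omega\,dx$ agrees almost everywhere with an absolutely continuous function. Its value at $0$ is $\int_0^Lu_0\omega\,dx=\varphi(0)$, and its derivative is
$\varphi'+\omega''(L)\big(h-\psi-\ell(u)-N(u,u)\big)$.
\end{proof}

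\begin{lemma}\label{boot}
Let the data be of class $2$, and let $(h,u)$ solve the control problem with $h\in L^{5/4}(0,T)$. Then $h\in L^2(0,T)$ and $u\in X(Q_T)$.
\end{lemma}

\begin{proof}
By Lemma \ref{direct}, $u\in Y^{12/5}$. We use alternately \eqref{mild}, with \eqref{eK} and \eqref{eD2}, and \eqref{fb}, with \eqref{lN}. This gives in turn
\[
u\in Y^{8/3},\quad h\in L^{4/3},\quad u\in Y^{16/5},\quad h\in L^{8/5},\quad u\in Y^{32/5},\quad h\in L^2 .
\]
Lemma \ref{direct} then gives $u\in X(Q_T)$.
\end{proof}

\section{Boundary control for $p\ge6/5$}\label{S4}

\subsection{Linear result}\label{linres}
By \eqref{e0} and causality, $\|K\ell(u)(t)\|^2\le C\int_0^t\|u(s)\|^2ds$. Iterating, we get
\[
\|(K\ell)^nu\|_{Y^\infty}^2\le\frac{C^nT^{n-1}}{(n-1)!}\|u\|_{Y^2}^2 .
\]
Thus $J=(I-K\ell)^{-1}=\sum_{n\ge0}(K\ell)^n$ is causal and bounded on $Y^q_T$ for $2\le q\le\infty$.

In particular, the linear control problem has at most one solution with $h\in L^1$. Indeed, the difference of two solutions satisfies $h=\ell(u)\in L^2$, so $u=K\ell(u)$ and $u=0$.

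\subsection{Nonlinear result}
\begin{proof}[Proof of Theorem \ref{T1}]
Substituting \eqref{fb} in \eqref{mild} gives
\begin{equation}\label{fix}
u=Z+\mathcal B(u,u),\qquad Z=J(U+K\psi),\quad\mathcal B(u,v)=J\big(KN(u,v)+D(uv)\big).
\end{equation}
Conversely, if $u\in Y^{2p}$ solves \eqref{fix}, then \eqref{fb} defines $h\in L^p$, and $(h,u)$ solves the control problem.

Set
\[
\theta=\frac1{2p}-\frac54\Big(\frac1p-\frac12\Big)=\frac58-\frac3{4p}.
\]
This number is nonnegative exactly when $p\ge6/5$. Let $T_0\le T$. By Lemma \ref{linest} and H\"older's inequality in time, $K$ maps $L^p(0,T_0)$ to $Y^{2p}_{T_0}$ with norm at most $CT_0^\theta$. In the same way, $D$ maps $L^p(0,T_0;L^1)$ to $Y^{2p}_{T_0}$ with norm at most $CT_0^{1/2-1/(2p)}$. Since $\frac12-\frac1{2p}\ge\theta$ for $p\le2$, we obtain
\begin{equation}\label{bil}
\|\mathcal B(u,v)\|_{Y^{2p}_{T_0}}\le C_1T_0^\theta\|u\|_{Y^{2p}_{T_0}}\|v\|_{Y^{2p}_{T_0}},\qquad \|Z\|_{Y^{2p}_T}\le Cc_0 .
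\end{equation}

If $4C_1T_0^\theta\|Z\|_{Y^{2p}_{T_0}}<1$, the right side of \eqref{fix} is a contraction on the ball of radius $2\|Z\|_{Y^{2p}_{T_0}}$. This condition holds for small $T_0$, because $2p<\infty$. If $\theta>0$, it holds for some $T_0$ determined by $c_0$. If $c_0$ is small, it holds for $T_0=T$, and then \eqref{fb} gives $\|h\|_{L^p}\le Cc_0$. This proves items 1 and 2.

Let $(h_i,u_i)$, $i=1,2$, be two solutions with controls in $L^{6/5}$. By Lemma \ref{direct}, $u_i\in Y^{12/5}$, and $w=u_1-u_2$ satisfies $w=\mathcal B(u_1+u_2,w)$. The form $\mathcal B$ is causal and depends only on the product of its arguments. So \eqref{bil} with $p=6/5$ gives \eqref{uniq} with $q=12/5$, and $w=0$ as before. By \eqref{fb}, the controls agree.
\end{proof}

\section{Boundary control for $p<6/5$}\label{S5}

In this section we use the variable $y=L-x$ and the function
\[
W(y)=-\frac{\omega'(L-y)}{2\omega''(L)},\qquad\text{so that}\qquad N(u,v)=\int_0^Luv\,W\,dy .
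\]
We have $W\in C^1[0,L]$, $W(0)=W(L)=0$ and $W'(0)=1/2$. The letter $\delta$ denotes an arbitrarily small positive number, on which constants may depend.

For a real polynomial $P$, put
\[
h_P(t)=t^{-5/6}P\big(\log(1/t)\big),\qquad \widetilde P(s)=\int_0^\infty e^{-\sigma}\sigma^{-5/6}P\big(s+\tfrac{i\pi}2-\log\sigma\big)\,d\sigma .
\]
Then $\widetilde P$ is a complex polynomial of the same degree as $P$, and
\begin{equation}\label{hP}
\hat h_P(\lambda)=\lambda^{-1/6}\,\widetilde P\big(\log\lambda-\tfrac{i\pi}2\big),\qquad\Re\lambda>0 .
\end{equation}
For $\lambda>0$ this follows from the substitution $\sigma=\lambda t$, and in general by analytic continuation.

\subsection{Linear result}
We first find the leading term of the wave emitted by $h_P$.

\begin{lemma}\label{wave}
Let
\[
\Lambda=t\Big(\frac y{5t}\Big)^{5/4},\qquad B=\kappa\,t^{-5/12}y^{-1/12}\,\widetilde P\Big(\frac54\log\frac y{5t}\Big).
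\]
For a suitable $\kappa\in\mathbb C$ with $|\kappa|^2=5^{1/6}/(2\pi)$, the function $V=\Re(Be^{-4i\Lambda})$ satisfies
\[
Kh_P-V\in Y^q_1\qquad\text{for every }q<3 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Reduction to an oscillatory integral.}
Since $e^{-\beta t}h_P\in L^1\cap L^{10/9}(0,\infty)$, estimate \eqref{half} extends the first formula in \eqref{lap} to $h_P$. The function $Kh_P$ is real, so
\[
e^{-\beta t}Kh_P(t)=\frac1\pi\Re\int_0^\infty e^{i\tau t}\,\hat h_P(\beta+i\tau)\,k_{\beta+i\tau}\,d\tau
\]
as a Fourier integral in $L^2$. Let $\chi$ be smooth, with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. By \eqref{r2}, \eqref{r3} and \eqref{hP},
\[
\Big\|\hat h_P(\beta+i\tau)k_{\beta+i\tau}-e^{-i\pi/12}c_*\,\chi(\tau^{1/5})\,\tau^{-17/30}\widetilde P(\log\tau)\,e^{-i\tau^{1/5}y}\Big\|\le C(1+\tau)^{-2/3+\delta}.
\]
By the Hausdorff--Young inequality, this error contributes a function that lies in $Y^q_1$ for every $q<3$. After the substitution $\tau=\xi^5$, the main part is $\Re I$, where
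\[
I(t,y)=\int_0^\infty e^{i(t\xi^5-y\xi)}a(\xi)\,d\xi,\qquad a(\xi)=\frac5\pi e^{-i\pi/12}c_*\,\chi(\xi)\,\xi^{7/6}\widetilde P(5\log\xi).
\]
For $t>0$ this is an oscillatory integral. It agrees almost everywhere with the $L^2$ integral, since both are limits of the same smooth truncations. Note that $|a^{(n)}(\xi)|\le C_n\xi^{7/6+\delta-n}$ for all $\xi>0$.

Let $0<t<1$. The critical point of the phase is $\xi_0=(y/5t)^{1/4}$, and $\Lambda=t\xi_0^5$. The condition $\Lambda\ge1$ is equivalent to $y\ge5t^{1/5}$.

\emph{Step 2. The region $\Lambda\ge1$.}
Here $\xi_0\ge t^{-1/5}\ge1$. Rescaling gives
\[
I=\xi_0^{13/6+\delta}\int_0^\infty e^{i\Lambda(\eta^5-5\eta)}\tilde a(\eta)\,d\eta,\qquad\tilde a(\eta)=\xi_0^{-7/6-\delta}a(\xi_0\eta).
\]
The amplitude vanishes near $0$ and satisfies $|\tilde a^{(n)}(\eta)|\le C_n\eta^{7/6+\delta-n}$, uniformly in $\xi_0$.

Split the integral with a fixed smooth partition of unity. Away from $\eta=1$, two integrations by parts give $O(\Lambda^{-2})$. Indeed, $\eta^{7/6+\delta-2}$ is integrable at $0$, and at infinity each integration by parts gains a factor $\eta^{-5}$. Near $\eta=1$ the phase has the critical value $-4$ and second derivative $20$. The stationary phase formula \cite[Theorem 7.7.5]{Ho} therefore gives
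\[
I=\xi_0\Big(\frac\pi{10\Lambda}\Big)^{1/2}a(\xi_0)\,e^{i\pi/4-4i\Lambda}+O\big(\xi_0^{13/6+\delta}\Lambda^{-3/2}\big).
\]
Since $|c_*|^2=1/5$, the first term has squared modulus $(2\pi t)^{-1}\xi_0^{-2/3}|\widetilde P(5\log\xi_0)|^2$. It equals $Be^{-4i\Lambda}$ for a constant $\kappa$ of the stated modulus. Using $dy=20t\xi_0^3\,d\xi_0$, we get
\[
\int_{\{\Lambda\ge1\}}|I-Be^{-4i\Lambda}|^2dy\le Ct^{-2}\int_{t^{-1/5}}^\infty\xi_0^{-23/3+2\delta}\,d\xi_0\le Ct^{-2/3-\delta}.
\]

\emph{Step 3. The region $\Lambda\le1$.}
Put $\xi=t^{-1/5}\eta$. The phase becomes $\eta^5-yt^{-1/5}\eta$ with $yt^{-1/5}\le5$, and its derivative is at least $c\eta^4$ for $\eta\ge2$. We integrate by parts for large $\eta$ and estimate the rest directly. This gives $|I|\le Ct^{-(13/6+\delta)/5}$. The region has length at most $5t^{1/5}$, so this bound and the formula for $B$ give
\[
\int_{\{\Lambda\le1\}}\big(|I|^2+|B|^2\big)\,dy\le Ct^{-2/3-\delta}.
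\]

Steps 2 and 3 show that $\|\Re I(t)-V(t)\|\le Ct^{-1/3-\delta}$. Also $\|V(t)\|\le Ct^{-5/12-\delta}$, so $(e^{\beta t}-1)V\in Y^\infty_1$. The lemma follows.
\end{proof}

\subsection{The singular profile}
Define a quadratic map on real polynomials by
\[
(\mathcal TP)(s)=\frac1{4\pi}\int_0^LW(y)\Big(\frac y5\Big)^{-1/6}\Big|\widetilde P\Big(\frac54\Big(s+\log\frac y5\Big)\Big)\Big|^2dy,\qquad s\in\mathbb R .
\]

\begin{lemma}\label{quad}
For every real polynomial $P$ and every $r\in[1,4/3)$,
\[
N(Kh_P,Kh_P)-h_{\mathcal TP}\in L^r(0,1).
\]
\end{lemma}

\begin{proof}
We have $V\in Y^q_1$ for $q<12/5$ and $Kh_P-V\in Y^q_1$ for $q<3$. Since $\frac5{12}+\frac13=\frac34$, H\"older's inequality shows that $N(Kh_P,Kh_P)-N(V,V)\in L^r(0,1)$. Next,
\[
N(V,V)=\frac12\int_0^L|B|^2W\,dy+\frac12\Re\int_0^LB^2We^{-8i\Lambda}\,dy .
\]
The first term is exactly $h_{\mathcal TP}(t)$.

In the second term we integrate by parts, using $\Lambda_y=\frac14(y/5t)^{1/4}$. The function $B^2W/\Lambda_y$ is a constant multiple of
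\[
t^{-7/12}\,y^{-5/12}\,W(y)\,\widetilde P\Big(\frac54\log\frac y{5t}\Big)^2 .
\]
It vanishes at $y=0$ and at $y=L$, and its $y$-derivative has $L^1(0,L)$ norm $O(t^{-7/12-\delta})$. So the second term is $O(t^{-7/12-\delta})$, which lies in $L^{4/3}(0,1)$.
\end{proof}

\begin{lemma}\label{poly}
For every admissible $\omega$ there is a nonzero real polynomial $P$ with $\mathcal TP=P$. Its degree is the order of vanishing $m$ of $\mathcal M$ at $5/6$. If $m=0$, then $h_P$ is given by \eqref{explicit}.
\end{lemma}

\begin{proof}
For $\Re z>0$, an integration by parts gives
\[
M(z):=\int_0^LW(y)\Big(\frac y5\Big)^{z-1}dy=\frac{5^{1-z}(1-z)}{2\omega''(L)}\,\mathcal M(z).
\]
This holomorphic function is not identically zero, since otherwise all moments of $W$ would vanish. Hence $m$ is finite, and it is also the order of vanishing of $M$ at $5/6$.

Let $P=\sum_{j\le m}P_js^j$, and write $R(s)=|\widetilde P(5s/4)|^2=\sum_{n\le2m}R_ns^n$ for real $s$. Taylor's formula gives
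\[
\mathcal TP=\frac1{4\pi}\sum_{l\ge m}\frac{M^{(l)}(5/6)}{l!}\,R^{(l)} .
\]
So $\mathcal TP$ has degree at most $m$, and its coefficient of $s^j$ is
\[
\frac1{4\pi}\sum_{l\ge m}M^{(l)}(5/6)\binom{j+l}{l}R_{j+l}.
\]

The coefficient of $s^j$ in $\widetilde P$ is $\Gamma(1/6)P_j$ plus a linear combination of $P_{j+1},\dots,P_m$. Therefore $R_{2m}=(5/4)^{2m}\Gamma(1/6)^2P_m^2$. For $j<m$,
\[
R_{m+j}=2\Big(\frac54\Big)^{m+j}\Gamma(1/6)^2P_mP_j+\text{a function of }P_{j+1},\dots,P_m,
\]
and the coefficients $R_n$ with $n>m+j$ depend only on $P_{j+1},\dots,P_m$. Put
\[
\alpha_j=\frac{M^{(m)}(5/6)\,\Gamma(1/6)^2}{4\pi}\binom{m+j}{m}\Big(\frac54\Big)^{m+j}\ne0 .
\]
The equation $\mathcal TP=P$ is then the triangular system
\[
P_m=\alpha_mP_m^2,\qquad P_j=2\alpha_jP_mP_j+F_j(P_{j+1},\dots,P_m)\quad(0\le j<m),
\]
with real polynomials $F_j$.

Take $P_m=1/\alpha_m$. For $j<m$,
\[
0<2\alpha_jP_m=2\Big(\frac45\Big)^{m-j}\binom{m+j}{m}\binom{2m}{m}^{-1}\le2\cdot\frac45\cdot\frac12<1 .
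\]
So the remaining equations determine $P_{m-1},\dots,P_0$ one after another. If $m=0$, then $P=1/\alpha_0$ and $M(5/6)=5^{1/6}\mathcal M(5/6)/(12\omega''(L))$, which gives \eqref{explicit}.
\end{proof}

\subsection{Nonlinear result}
\begin{proof}[Proof of Theorem \ref{T2}]
Let $P$ be given by Lemma \ref{poly}, and set $h_*=h_P$, $v=Kh_*$ and $q_0=40/17$. We have $h_*\in L^{25/21}(0,1)$, because $25/21<6/5$. Hence \eqref{eK} and Lemma \ref{quad} give
\[
v\in Y^{q_0}_1,\qquad E:=N(v,v)-h_*\in L^{5/4}(0,1).
\]
By Lemma \ref{direct}, $\bar u\in Y^\infty_T$. The constants below may depend on $\|\bar u\|_{Y^\infty_T}$, but not on $t_0$.

\emph{Step 1. Construction.}
We keep $(\bar h,\bar u)$ before time $t_0$. By causality and translation invariance we may move $t_0$ to the origin. On $(0,d)$, where $d=T_1-t_0\le\varepsilon\le1$, we look for
\[
h=\bar h+h_*+g,\qquad u=\bar u+v+w .
\]
Subtract from \eqref{mild} and \eqref{fb} the same equations for $(\bar h,\bar u)$. We find that $(h,u)$ solves the control problem if $g=G(w)$ and $w=\Theta(w)$, where
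\begin{align*}
G(w)&=E+\ell(v+w)+2N(\bar u,v+w)+N(2v+w,w),\\
\Theta(w)&=KG(w)+D\big((v+w)(v+w+2\bar u)\big).
\end{align*}

We solve $w=\Theta(w)$ in $Y^{8/3}_d$, which is contained in $Y^{q_0}_d$. We use three facts.
\begin{itemize}
\item Since $\frac{17}{40}+\frac38=\frac45$, the form $N$ maps $Y^{q_0}\times Y^{8/3}$ to $L^{5/4}$. Also, $\ell$ and $N(\bar u,\cdot)$ map $Y^{q_0}_d$ to $L^{5/4}(0,d)$ with norm at most $Cd^{3/8}$.
\item By \eqref{eK}, $K$ maps $L^{5/4}$ to $Y^{8/3}$.
\item The product of two elements of $Y^{q_0}$ lies in $L^{20/17}(0,d;L^1)$. By \eqref{eD2}, $D$ maps this space to $Y^{20/7}\subset Y^{8/3}$. Moreover, $\|\bar u\|_{Y^{q_0}_d}\le Cd^{3/8}$.
\end{itemize}
Put $\nu(d)=\|E\|_{L^{5/4}(0,d)}+\|v\|_{Y^{q_0}_d}+d^{3/8}$, which tends to $0$ with $d$. If $\nu\le1$, these facts give
\begin{align*}
\|G(w)\|_{L^{5/4}}+\|\Theta(w)\|_{Y^{8/3}}&\le C_2\big(\nu+\nu\|w\|_{Y^{8/3}}+\|w\|_{Y^{8/3}}^2\big),\\
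\|\Theta(w_1)-\Theta(w_2)\|_{Y^{8/3}}&\le C_2\big(\nu+\|w_1\|_{Y^{8/3}}+\|w_2\|_{Y^{8/3}}\big)\|w_1-w_2\|_{Y^{8/3}} .
\end{align*}
If $\varepsilon$ is small, then for every $d\le\varepsilon$ the map $\Theta$ is a contraction on the ball of radius $2C_2\nu(d)$. Its fixed point gives a solution with $\|g\|_{L^{5/4}}\le2C_2\nu(d)$. This proves item 1.

\emph{Step 2. Regularity after $t_0$.}
Return to the original time variable. Let $t_1\in(t_0,T_1)$ be a Lebesgue point of $t\mapsto u(t)\in L^2(0,L)$ at which \eqref{IO} holds. Almost every $t_1$ has this property. Cutting off test functions near $t_1$ in \eqref{weak} shows that $(h,u)$ solves the control problem on $(t_1,T_1)$ with initial datum $u(t_1)$. The data there are of class $2$, and $h\in L^{5/4}(t_1,T_1)$. Lemma \ref{boot} gives item 2 for these $t_1$, and hence for all $t_1$.

\emph{Step 3. Conclusion.}
Since $P\ne0$, the function $h_*$ lies in $L^p(0,1)$ for $p<6/5$ but is not in $L^{6/5}$ near $0$. Thus $t_0$ is the only point near which $h$ fails to be in $L^{6/5}$, and different values of $t_0$ give different controls. For $t_0\ge T-\varepsilon$ and $1\le p<6/5$,
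\[
\|h-\bar h\|_{L^p(0,T)}\le\|h_*\|_{L^p(0,T-t_0)}+2C_2\,\nu(T-t_0),
\]
and this tends to $0$ as $t_0\to T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C}]
Apply Theorem \ref{T2} with zero data and $t_0$ close to $T$. We obtain a solution $(h,u)$ on $(0,T)$ with zero output, $h\ne0$, and $\|Kh\|_{Y^2}$ as small as we wish. By truncation and mollification, choose $h_n\in C_0^\infty(0,T)$ converging to $h$ in $L^p$ for every $p<6/5$. Then $Kh_n\to Kh$ in $Y^q$ for every $q<12/5$, by \eqref{eK}.

By \eqref{eD1} with $q=2$ and the contraction principle, the equation $u_n=Kh_n+D(u_n^2)$ has a solution in $Y^2$ for large $n$. These solutions converge in $Y^2$ to a solution of the same equation with $h$ in place of $h_n$. By Lemma \ref{direct}, this limit is $u$, and $u_n\in X(Q_T)$.

By \eqref{eD1} again, $D(u_n^2)\to D(u^2)$ in $Y^{12/5}$. Hence $u_n\to u$ in $Y^{2p}$ for every $p<6/5$. The computation in Lemma \ref{feedback} gives $\varphi_n(0)=0$ and
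\[
\frac{\varphi_n'}{\omega''(L)}=h_n-\ell(u_n)-N(u_n,u_n)\longrightarrow h-\ell(u)-N(u,u)=0\quad\text{in }L^p(0,T).
\]
On the other hand, $\|h_n\|_{L^1}\to\|h\|_{L^1}>0$. Discarding finitely many terms completes the proof.
\end{proof}

\end{document}
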